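\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\MLP}{\mathrm{MLP}}

\title{Over-Smoothing with Arbitrary Lipschitz Activations:\\ The Sharp Dimension of Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep graph convolutional networks (GCNs) lose information about their input. Cai and Wang proved this for bias-free ReLU and Leaky ReLU networks: the Dirichlet energy decays like $(s\bar\lambda)^L$ in the depth $L$, where $s$ bounds the squared weight norms and $\bar\lambda$ is the squared second eigenvalue modulus of the graph. They asked about other non-linearities and about the assumption $s\bar\lambda<1$. Their statement fails for Tanh on every connected irregular graph, so a different measure is needed. We prove a one-layer inequality for a Gaussian covering number that holds for all Lipschitz activations, weights and biases. It shows that bounded embeddings with $C$ channels collapse to a set whose dimension per channel is at most an explicit, typically fractional, function of $s$ and the spectrum. For $1<s<1/\bar\lambda$ the dimension is at most $C\log\bar\lambda/\log(s\bar\lambda)$, whatever the number of nodes. We determine the optimal dimension per channel on every connected graph in this range, and on almost every graph for all $s>1$.
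\end{abstract}

\section{Introduction}
A graph convolutional network \cite{kipf} alternates averaging over neighbors with a map applied to each node. Repeated averaging makes the embeddings less and less informative, an effect called over-smoothing \cite{li}. Oono and Suzuki \cite{oono} proved that ReLU embeddings with $C$ channels on a connected graph approach a $C$-dimensional subspace when the weights are small enough. Cai and Wang \cite{cai} obtained the bound
\begin{equation}\label{eq:cw}
E(\f_l(X))\le s_l\bar\lambda\,E(X)
\end{equation}
for the Dirichlet energy $E$ across a bias-free layer $\f_l$. It holds for ReLU and Leaky ReLU, and for other activations if the graph is regular.

Later work went in several directions. General activations are covered when the aggregation is row-stochastic \cite{wu}, or when the activation preserves the leading eigendirection \cite{zhang}. For GCNs on irregular graphs this excludes Tanh and Sigmoid. With biases, ReLU embeddings approach a neighborhood of the subspace \cite{huang}, which is a set of full dimension. Results without a bound on the weights are known for linear networks \cite{roth,chen} and for nonnegative weights \cite{zhang}. In the other direction, saturating activations can produce stable nonzero patterns \cite{turan} and, at infinite width, a phase without over-smoothing \cite{epping}.

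Our aim is to find out what remains of \eqref{eq:cw} when the activation, the biases, the weights and the graph are all arbitrary. We follow the whole set of embeddings that the network can produce, and count how many of them can be told apart at a given precision. The results are as follows.
\begin{itemize}
\item We prove a counterpart of \eqref{eq:cw} for every Lipschitz activation (Theorem~\ref{thm:layer}). It implies that no GCN has more distinguishable outputs than a linear GCN with the same weight bound, up to a factor independent of depth and precision. The condition $s\bar\lambda<1$ is not needed.
\item We deduce a bound on the dimension to which bounded embeddings collapse, and construct networks that match it (Theorem~\ref{thm:dim}). The answer is exact on every connected graph when $1<s<1/\bar\lambda$, and on almost every graph for all $s>1$.
\item For the Dirichlet energy itself we give an inequality that has \eqref{eq:cw} as a special case and also covers Tanh, Sigmoid, ELU and Softplus. It has an additive term, which cannot be removed (Section~\ref{sec:diff}).
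\end{itemize}

\section{Notation}
Let $G$ be a connected undirected graph on $N\ge2$ nodes, with nonnegative adjacency matrix $A=(w_{ij})$ and degrees $d_i$. Put $\tilde A=A+I$, $\tilde D=\mathrm{diag}(1+d_i)$, $P=\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ and $u_i=\sqrt{1+d_i}$. The all-ones column is $\one$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The Dirichlet energy of a matrix $X$ with rows $x_i$ is
\[
E(X)=\mathrm{tr}\,X^T(I-P)X=\tfrac12\sum_{i,j}w_{ij}\|x_i/u_i-x_j/u_j\|^2 .
\]
The next lemma is a standard consequence of the Perron--Frobenius theorem.

\begin{lemma}\label{lem:pf}
The eigenvalues of $P$ can be ordered so that $1=\mu_1>|\mu_2|\ge\dots\ge|\mu_N|$. Moreover $Pu=u$ and $P^t\to uu^T/\|u\|^2$.
\end{lemma}

We set $\bar\lambda=\mu_2^2$.\footnote{In \cite{cai}, $\bar\lambda$ is written as $(1-\lambda)^2$ with $\lambda$ the least positive eigenvalue of $I-P$. It has to be read as $\mu_2^2$, because a negative eigenvalue can dominate: on $K_{3,3}$ the eigenvalues of $P$ are $1$, $1/4$ and $-1/2$.} A GCN is a sequence of layers $\f_l:\R^{N\times C_l}\to\R^{N\times C_{l+1}}$, $l\ge1$, of the form
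\[
\f_l(X)=\MLP_l(PX),\qquad
\MLP_l(X)=\sigma\big(\cdots\sigma(\sigma(X)W_{l1}+\one b_{l1})\cdots W_{lH_l}+\one b_{lH_l}\big).
\]
This is the model of \cite{cai} with bias rows $b_{lh}$ added. We call the numbers $C_l$ the widths. The depth and hidden sizes of each MLP are unrestricted. The activation $\sigma$ is any $1$-Lipschitz function, and $s_l>0$ is an upper bound on $\prod_h\|W_{lh}\|_2^2$. For a $K$-Lipschitz activation, multiply $s_l$ by $K^{2(H_l+1)}$. We fix a number $s>1$ with $s_l\le s$ for all $l$. Given a nonempty bounded set $S_0$ of inputs, $S_l=\f_l(S_{l-1})$ is the set of embeddings at layer $l$. The least number of closed $\varepsilon$-balls that cover a set $S$ is $\cN(S,\varepsilon)$.

Let $U\subseteq\R^N$ be the smallest subspace that contains $\one$ and is closed under $P$ and under entrywise products. It consists of the vectors that are constant on the \emph{cells} of a partition of the nodes, and it contains $u$ by Lemma~\ref{lem:pf}. This partition is the one computed by color refinement. Let $\Pi$ be the orthogonal projection onto $U$ and put
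\[
\gamma=\|P(I-\Pi)\|_2,\qquad\text{so that }\gamma^2\le\bar\lambda .
\]
On a regular graph $\dim U=1$. On almost every graph the cells are single nodes \cite{babai}, so $U=\R^N$ and $\gamma=0$.

Finally, put $\tau_i=\sqrt s\,|\mu_i|$, let $j$ be the largest index with $\tau_1\cdots\tau_j\ge1$, and define the Kaplan--Yorke number \cite{kaplan}
\begin{equation}\label{eq:ky}
\cD(s)=j+\frac{\log(\tau_1\cdots\tau_j)}{\log(1/\tau_{j+1})},
\end{equation}
with $\cD(s)=j$ if $j=\operatorname{rank}P$. The fraction lies in $[0,1)$. The same formula applied to the eigenvalues of $P|_U$ defines $\cD_U(s)$.

\section{Main Result}
We need a measure of the size of $S_l$ that passes through a layer without losing a constant factor, since such factors would accumulate with depth. Covering by Gaussians in place of balls achieves this. The resulting quantity is a functional covering number in the sense of Artstein-Avidan and Slomka \cite{artstein}.

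\begin{definition}
Let $S$ be a nonempty bounded subset of a Euclidean space and let $\delta>0$. The \emph{Gaussian covering number} $V_\delta(S)$ is the infimum of the total mass of a nonnegative measure $\nu$ such that
\begin{equation}\label{eq:cover}
\int e^{-\|X-Y\|^2/\delta^2}\,d\nu(Y)\ge1\qquad\text{for all }X\in S.
\end{equation}
\end{definition}

Note that $V_\delta(S)\ge1$. We first compare it with the usual covering number.

\begin{lemma}\label{lem:compare}
(a) $V_\delta(S)\le e\,\cN(S,\delta)$.
(b) If $V\ge V_\delta(S)$, then $\cN\big(S,2\delta\sqrt{\log(2V)}\big)\le2V$.
(c) In dimension $n$, $\cN(S,\delta)\le K_nV_\delta(S)$, where $K_n$ depends only on $n$.
\end{lemma}

\begin{proof}
For (a), put mass $e$ at the center of each ball. For the other parts, take a maximal family $X_1,\dots,X_M\in S$ with pairwise distances greater than $\varepsilon$. Then $\cN(S,\varepsilon)\le M$, and summing \eqref{eq:cover} over the family gives
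\[
M\le V_\delta(S)\,\sup_Y\sum_{i=1}^Me^{-\|X_i-Y\|^2/\delta^2}.
\]
For (b), let $\varepsilon=2\delta\sqrt{\log(2V)}$. At most one $X_i$ is within $\varepsilon/2$ of $Y$, so the sum is at most $1+M/(2V)$. Hence $M\le V+M/2$. For (c), let $\varepsilon=\delta$. By a volume count, at most $(2t+3)^n$ of the points are within $(t+1)\delta$ of $Y$. So the sum is at most $K_n=\sum_{t\ge0}(2t+3)^ne^{-t^2}$.
\end{proof}

The next two lemmas treat the two parts of a layer. For $\theta>0$ let
\[
J(\theta)=\prod_{i=1}^N\max\{1,|\mu_i|/\theta\}.
\]

\begin{lemma}\label{lem:P}
$V_{\theta\delta}(PS)\le J(\theta)^C\,V_\delta(S)$ for $S\subseteq\R^{N\times C}$.
\end{lemma}

\begin{proof}
For each real $\mu$ there is a measure $\omega_\mu$ on $\R$, of mass $\max\{1,|\mu|/\theta\}$, with
\begin{equation}\label{eq:1d}
\int e^{-(\mu x-t)^2/(\theta\delta)^2}\,d\omega_\mu(t)\ge e^{-x^2/\delta^2}\qquad\text{for all }x\in\R.
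\end{equation}
If $|\mu|\le\theta$, take the unit mass at $0$. Otherwise take $|\mu|/\theta$ times the centered normal law of variance $v=(\mu^2-\theta^2)\delta^2/2$. For $t$ with this law,
\[
\mathbb E\,e^{-(z-t)^2/a^2}=\frac{a}{\sqrt{a^2+2v}}\,e^{-z^2/(a^2+2v)},
\]
and the choice $a=\theta\delta$, $z=\mu x$ gives equality in \eqref{eq:1d}.

In an orthonormal eigenbasis, $X\mapsto PX$ is diagonal with each $\mu_i$ repeated $C$ times. Let $\omega$ be the product of the corresponding $NC$ measures. It has mass $J(\theta)^C$, and by \eqref{eq:1d}
\[
\int e^{-\|PX-PY-T\|^2/(\theta\delta)^2}\,d\omega(T)\ge e^{-\|X-Y\|^2/\delta^2}.
\]
So if $\nu$ satisfies \eqref{eq:cover} for $S$ and $\delta$, then the image of $\nu\otimes\omega$ under $(Y,T)\mapsto PY+T$ satisfies it for $PS$ and $\theta\delta$.
\end{proof}

\begin{lemma}\label{lem:lip}
$V_{\rho\delta}(\Phi(S))\le V_\delta(S)$ for every $\rho>0$ and every $\rho$-Lipschitz map $\Phi$ between Euclidean spaces.
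\end{lemma}

\begin{proof}
We have $\|\Phi(X)-\Phi(Y)\|/(\rho\delta)\le\|X-Y\|/\delta$. So we may replace $\nu$ by its image under $\Phi$, which has the same mass.
\end{proof}

The map $\MLP_l$ is $\sqrt{s_l}$-Lipschitz. Lemmas~\ref{lem:P} and~\ref{lem:lip} therefore prove our counterpart of \eqref{eq:cw}.

\begin{theorem}\label{thm:layer}
For every layer, every nonempty bounded $S\subseteq\R^{N\times C_l}$ and all $\theta,\delta>0$,
\[
V_{\theta\sqrt{s_l}\,\delta}\big(\f_l(S)\big)\le J(\theta)^{C_l}\,V_\delta(S).
\]
\end{theorem}

With $\theta=|\mu_2|$, the squared scale is multiplied by the factor $s_l\bar\lambda$ of \eqref{eq:cw}, while the count grows by at most $\bar\lambda^{-C_l/2}$. Smaller values of $\theta$ give a contraction of the scale even when $s_l\bar\lambda\ge1$.

\begin{corollary}\label{cor:finite}
Suppose that $S_0$ lies in a ball of radius $R$ and that all widths are at most $C$.
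\begin{enumerate}
\item[(a)] If $\bar\lambda>0$, then $S_L$ is covered by at most $M=2e\,\bar\lambda^{-CL/2}$ balls of squared radius $4R^2(s\bar\lambda)^L\log M$.
\item[(b)] For every $\varepsilon>0$, $V_\varepsilon(S_L)\le e\prod_{i=1}^N\max\{1,R\tau_i^L/\varepsilon\}^C$.
\end{enumerate}
\end{corollary}

\begin{proof}
Start from $V_R(S_0)\le e$ and apply Theorem~\ref{thm:layer} $L$ times with $s_l=s$. This gives $V_{R(\theta\sqrt s)^L}(S_L)\le eJ(\theta)^{CL}$. For (a), take $\theta=|\mu_2|$ and use Lemma~\ref{lem:compare}(b). For (b), choose $\theta$ so that $R(\theta\sqrt s)^L=\varepsilon$.
\end{proof}

\emph{Remark:} Part (b) is tight on every graph. Take ReLU, $H_l=1$, $W_{l1}=\sqrt sI$ and no biases, and let $S_0$ be a ball of positive matrices. The network is linear on $S_0$, and $S_L$ is an ellipsoid with semi-axes $R\tau_i^L$, each repeated $C$ times. Projecting onto the semi-axes longer than $\varepsilon$ and comparing volumes shows that $\cN(S_L,\varepsilon)$ is at least the product in (b). By Lemma~\ref{lem:compare}(c), no activation can exceed this by more than the factor $eK_{NC}$.

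\medskip
We now let the depth tend to infinity.

\begin{definition}
A GCN with input set $S_0$ is \emph{bounded} if $\sup_l\sup_{X\in S_l}\|X\|<\infty$. Its \emph{limit dimension} and \emph{mean width} are
\[
\dim_\infty=\limsup_{\varepsilon\to0}\,\limsup_{L\to\infty}\frac{\log\cN(S_L,\varepsilon)}{\log(1/\varepsilon)},
\qquad
\bar C=\limsup_{n\to\infty}\,\sup_{l\ge0}\frac1n\sum_{t=l+1}^{l+n}C_t .
\]
\end{definition}

Every Tanh or Sigmoid network is bounded. We assume $\bar C<\infty$. At constant width $C$ we have $\bar C=C$, and the trivial bound is $\dim_\infty\le NC$.

\begin{theorem}\label{thm:dim}
Let $G$ be connected and $s>1$.
\begin{enumerate}
\item[(a)] Every bounded GCN has $\dim_\infty\le\bar C\,\cD(s)$. If $0<s\bar\lambda<1$, it also has $\dim_\infty\le\bar C\log\bar\lambda/\log(s\bar\lambda)$.
\item[(b)] If $s\gamma^2<1$, then every bounded GCN has $\dim_\infty\le\bar C\,\cD_U(s)$.
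\item[(c)] For every integer $C\ge1$ and every $\eta>0$ there is a bounded ReLU GCN with biases, with all $s_l\le s$ and all widths in $\{C,C+1\}$, such that $\bar C\le C+\eta$ and $\dim_\infty\ge C\,\cD_U(s)-\eta$.
\end{enumerate}
Consequently, with the supremum taken over all bounded GCNs on $G$ with $s_l\le s$,
\[
\sup\frac{\dim_\infty}{\bar C}=\cD_U(s)\qquad\text{whenever }s\gamma^2<1 .
\]
This covers every connected graph if $s\bar\lambda<1$, and every $s>1$ if $U=\R^N$.
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
Let $R>0$ bound the norms of all embeddings. Fix $C'>\bar C$ and $\theta>0$ with $\beta=\theta\sqrt s<1$. For large $n$ and any $L\ge n$, apply Theorem~\ref{thm:layer} to the layers $L-n+1,\dots,L$. This gives $V_{R\beta^n}(S_L)\le M_n:=eJ(\theta)^{C'n}$. By Lemma~\ref{lem:compare}(b),
\begin{equation}\label{eq:epsn}
\cN(S_L,\varepsilon_n)\le2M_n,\qquad\varepsilon_n=2R\beta^n\sqrt{\log(2M_n)}.
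\end{equation}
Since $\log(1/\varepsilon_n)\sim n\log(1/\beta)$ and $\cN$ is monotone in the radius, letting $C'\to\bar C$ yields
\[
\dim_\infty\le\bar C\,\frac{\log J(\theta)}{\log(1/(\theta\sqrt s))}.
\]
If $j<\operatorname{rank}P$, take $\theta=|\mu_{j+1}|$. Then $\beta=\tau_{j+1}<1$ and $J(\theta)=\prod_{i\le j}(\tau_i/\tau_{j+1})$, so the fraction equals $\cD(s)$. If $j=\operatorname{rank}P$, the fraction tends to $j$ as $\theta\to0$. The second claim in (a) is the case $\theta=|\mu_2|$.

For (b), note that $P$ and $\MLP_l$ both preserve the property of having all columns in $U$. Hence
\[
\|(I-\Pi)\f_l(X)\|\le\|\f_l(X)-\f_l(\Pi X)\|\le\sqrt s\,\gamma\,\|(I-\Pi)X\|.
\]
So every point of $S_L$ is within $s^{n/2}(\sqrt s\,\gamma)^{L-n}R$ of the set $S'=\f_L\circ\dots\circ\f_{L-n+1}(\Pi S_{L-n})$. Lemmas~\ref{lem:P} and~\ref{lem:lip} hold verbatim inside the spaces $U^{C_l}$, with $J$ formed from the eigenvalues of $P|_U$. With this $J$, \eqref{eq:epsn} holds for $S'$. For each large $n$ we thus have $\cN(S_L,2\varepsilon_n)\le2M_n$ for all large $L$, and we conclude as before.
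\end{proof}

Part (c) is proved in Appendix~\ref{app}. The network runs linearly for many layers, which stretches a box of embeddings along some eigenvectors and flattens it along the others. A bounded number of further layers then cuts the long sides into pieces and stacks the pieces in the flat directions.

\emph{Remark:} Theorem~\ref{thm:layer}, Corollary~\ref{cor:finite} and Theorem~\ref{thm:dim}(a) use only the Lipschitz constant of $\MLP_l$. They remain true if Lipschitz normalization steps are inserted and counted in $s_l$.

\section{Key Differences}\label{sec:diff}
The arguments of \cite{oono,cai,zhang} compare one embedding with the subspace $\{uc:c\in\R^{1\times C}\}$, on which $E$ vanishes. They need the activation to preserve that subspace. The failure to do so can be measured by
\[
\kappa=\operatorname*{ess\,sup}_t|\sigma(t)-t\sigma'(t)|.
\]
This number is $0$ for ReLU and Leaky ReLU, $\log2$ for Softplus, and $1$ for Tanh, Sigmoid and ELU.

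\begin{proposition}\label{prop:energy}
Suppose that there are no biases and that $\kappa<\infty$. Let $C_{l0}=C_l$ and let $C_{lh}$ be the number of columns of $W_{lh}$. Then
\[
\sqrt{E(\f_l(X))}\le\sqrt{s_l\bar\lambda\,E(X)}+\kappa\sqrt{E(\one)}\,\sum_{h=0}^{H_l}\sqrt{C_{lh}}\prod_{h'>h}\|W_{lh'}\|_2 .
\]
\end{proposition}

\begin{proof}
For $c>0$ let $\psi(y,c)=c\,\sigma(y/c)$. This function is $1$-Lipschitz in $y$. For $y\ne0$ it is locally Lipschitz in $c$, with derivative $\sigma(t)-t\sigma'(t)$ at $t=y/c$ almost everywhere. So it is $\kappa$-Lipschitz in $c$, and by continuity this holds for $y=0$ too. Since $\sigma(x)/u_i=\psi(x/u_i,1/u_i)$, all real $x,x'$ satisfy
\[
\Big|\frac{\sigma(x)}{u_i}-\frac{\sigma(x')}{u_j}\Big|\le\Big|\frac{x}{u_i}-\frac{x'}{u_j}\Big|+\kappa\Big|\frac1{u_i}-\frac1{u_j}\Big|.
\]
By Minkowski's inequality, $\sqrt{E(\sigma(X))}\le\sqrt{E(X)}+\kappa\sqrt{C\,E(\one)}$ when $X$ has $C$ columns. Combine this with the bounds $E(PX)\le\bar\lambda E(X)$ and $E(XW)\le\|W\|_2^2E(X)$ from \cite{cai}.
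\end{proof}

The last term vanishes if $\kappa=0$, and also if $G$ is regular, since then $E(\one)=0$. These are the two cases treated in \cite{cai}. In general the energy need not tend to zero, however small $s\bar\lambda$ is. The following example is a global version, for Tanh, of the fixed points that \cite{turan} finds near the critical weight.

\begin{proposition}\label{prop:tanh}
If $G$ is not regular and $s>1$, then the layer $\f(x)=\tanh(\sqrt s\tanh(Px))$ has a fixed point of positive energy.
\end{proposition}

\begin{proof}
The function $g(t)=\tanh(\sqrt s\tanh t)$ is bounded, increasing and strictly concave on $[0,\infty)$, with $g(0)=0$ and $g'(0)>1$. Thus $\f$ preserves the entrywise order, and $\f(\varepsilon u)\ge\varepsilon u$ for small $\varepsilon>0$. The iterates of $\varepsilon u$ increase to a fixed point $x>0$. If $E(x)=0$, then $x=cu$ with $c>0$, and every $cu_i$ is a fixed point of $g$. But $g$ has only one positive fixed point, so $G$ would be regular.
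\end{proof}

Theorem~\ref{thm:layer} avoids this obstacle because it compares embeddings with one another and refers to no subspace. Theorem~\ref{thm:dim}(c) shows that a change of this kind is necessary. When $\cD_U(s)>1$, the embeddings can retain more than one dimension per channel.

Kaplan--Yorke numbers are classical upper bounds for the dimension of invariant sets of a single $C^1$ map \cite{douady,hunt}, and for a smooth network with tied weights Theorem~\ref{thm:dim}(a) is a bound of that type. Those proofs linearize the map on small balls. Here the layers vary with $l$ and need not be differentiable, so there may be no scale on which they are all nearly linear. Lemma~\ref{lem:lip} needs no linearization, which also explains why we obtain explicit bounds at finite depth.

\section{Examples}
We evaluate the bounds in a few cases.
\begin{itemize}
\item \emph{Regular graphs.} Here $\cD_U(s)=1$ and $\gamma^2=\bar\lambda$. Theorem~\ref{thm:dim} gives one dimension per channel when $s\bar\lambda<1$, in agreement with \cite{cai}.

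\item \emph{The path on three nodes.} The eigenvalues of $P$ are $1,\frac12,-\frac16$, and those of $P|_U$ are $1,-\frac16$. The condition $s\bar\lambda<1$ reads $s<4$, and in this range $\cD_U(s)=\log36/\log(36/s)$. At $s=3$, bias-free ReLU networks keep at most one dimension per channel, while the optimal value for general networks is $\log36/\log12\approx1.44$.

\item \emph{Graphs with a small spectral gap.} When $\bar\lambda$ is near $1$, the condition $s\bar\lambda<1$ barely allows $s>1$. In contrast, $\cD(s)<N$ holds exactly when $s|\det P|^{2/N}<1$. For a simple estimate, let $p=(1,\dots,1,\cD(s)-j,0,\dots,0)$ with $j$ ones. Then $\sum_ip_i=\cD(s)$ and $\sum_{p_i>0}p_i\log\tau_i^2\ge0$. Since $\log x\le x-1$, we get $\cD(s)\le\sum_i\tau_i^2=s\,\mathrm{tr}P^2$. On an unweighted graph $\mathrm{tr}P^2=\sum_{i,j}\tilde A_{ij}u_i^{-2}u_j^{-2}\le\sum_{i,j}\tilde A_{ij}u_i^{-4}$, so
\[
\cD(s)\le s\sum_i\frac1{1+d_i}.
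\]
Large degrees alone therefore force a collapse.

\item \emph{Node classification.} Fix $C$, a margin $\omega>0$, and $s,\bar\lambda$ with $0<s\bar\lambda<1$. Take any GCN with $|\sigma|\le1$ and widths at most $C$. Say that it realizes a labeling $y\in\{\pm1\}^N$ if some output $X$ has $y_iX_{i1}\ge\omega$ for all $i$. All embeddings after the first layer have norm at most $\sqrt{NC}$. Apply Corollary~\ref{cor:finite}(a) to the last $n$ layers, where $n\sim\log N/\log(1/(s\bar\lambda))$ is the least number for which the radius is below $\omega$. Each ball then accounts for at most one labeling. So at any depth greater than $n$, and over all inputs, the network realizes at most
\[
N^{\frac C2\frac{\log\bar\lambda}{\log(s\bar\lambda)}+o(1)}\qquad(N\to\infty)
\]
of the $2^N$ labelings.
\end{itemize}

\section{Conclusion}
The loss of expressive power proved in \cite{oono,cai} persists for all Lipschitz activations and biases, and far beyond $s\bar\lambda<1$, as a collapse in dimension. The optimal dimension per channel is the Kaplan--Yorke number $\cD_U(s)$ whenever $s\gamma^2<1$.

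Several questions remain. 1) Our lower bound uses ReLU with biases, or a shifted ReLU without them, together with deep MLPs. The optimal value for a particular activation such as Tanh, or for $H_l=1$, may be smaller. 2) The construction uses one spare channel on a vanishing fraction of the layers, and we do not know whether this is needed. 3) For $s\gamma^2\ge1$ we only place the optimal value between $\cD_U(s)$ and $\cD(s)$.

\appendix
\section{Missing Proof}\label{app}
We prove Theorem~\ref{thm:dim}(c). All constants may depend on $G$ and $C$.

A \emph{ReLU network} is a composition of affine maps with an entrywise ReLU between consecutive ones. Its \emph{gain} is the product of the spectral norms of its matrices, and we use the same word for GCN layers. A map $\phi$ has \emph{cost} at most $K$ if on each bounded set it agrees with some ReLU network of gain at most $K$.

Cost is submultiplicative under composition. It is unchanged by translations and by the rescaling $\phi\mapsto\Gamma\phi(\cdot/\Gamma)$, $\Gamma>0$, since these affect only the biases. On a bounded set, a coordinate can pass through a ReLU unchanged if we add a large constant and subtract it afterwards. So two networks can be padded to equal depth. By homogeneity, all their matrices except the first can be scaled to norm at most $1$. Running them side by side shows that the cost of $x\mapsto(\phi(x),\psi(x))$ is at most the sum of the two costs. Hence a bounded number of sums and compositions of maps of bounded cost has bounded cost.

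The first lemma gives sawtooth functions of bounded cost. The use of small rotations to obtain the absolute value appears in \cite[Appendix A]{murari}; we need an exact variant. Building a sawtooth by repeated folding is standard \cite{telgarsky}.

\begin{lemma}\label{lem:saw}
For every $B>0$, the function $\Lambda_B(t)=\mathrm{dist}(t,2B\mathbb Z)$ has cost at most $2$.
\end{lemma}

\begin{proof}
The nearest-point projection of $\R^2$ onto a half-plane with the origin on its boundary has cost at most $1$: rotate, apply ReLU to one coordinate, and rotate back. Let $\alpha=\pi/(2n)$. Project in turn onto the half-planes with polar angles $[-i\alpha,\pi-i\alpha]$, $i=1,\dots,n$. This fixes the ray of angle $0$, and moves the ray of angle $\pi$ to angle $\pi/2$ while shrinking it by $\cos^n\alpha$. Then project onto the half-planes $[i\alpha,\pi+i\alpha]$, $i=1,\dots,n$. This fixes the ray of angle $\pi/2$ and moves the ray of angle $0$ onto it with the same shrinkage. Altogether $(t,0)\mapsto(0,|t|\cos^n\alpha)$. Since $\cos^n\alpha\to1$, the absolute value has cost at most $1+\varepsilon$ for every $\varepsilon>0$.

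On $[-2^qB,2^qB]$, apply $t\mapsto|t|$ and then $t\mapsto2^iB-|t-2^iB|$ for $i=q-1,\dots,0$. Each step preserves the distance to $2B\mathbb Z$, and the result lies in $[0,B]$. So the result is $\Lambda_B(t)$. Choose $\varepsilon$ with $(1+\varepsilon)^{q+1}\le2$.
\end{proof}

Let $k=\dim U$, and identify $U$ with $\R^k$ by listing the values on the cells. Then $P|_U$ is a nonnegative irreducible matrix $Q$ with positive diagonal, and it is diagonalizable over $\R$. A \emph{cellwise layer} sends $X\in\R^{k\times c}$ to the matrix whose $i$th row is $\phi_i((QX)_i)$, where the map $\phi_i$ may depend on the cell. Its cost is the largest cost of the $\phi_i$. A GCN must use the same map at all nodes, but it can let the nodes find their cells by simulating color refinement, as in \cite{morris}. We need this with control of the gain.

\begin{lemma}\label{lem:cell}
For all $h\ge1$ and $K$ there is $K'$ with the following property. Let $F$ be a composition of $h$ cellwise layers of cost at most $K$, with widths in $\{C,C+1\}$. Let $\mathcal B\subseteq\R^{k\times C}$ be a bounded set on which $X\ge0$ and $F(Q^kX)\ge0$. Then $X\mapsto F(Q^kX)$ agrees on $\mathcal B$ with $k+h$ ReLU GCN layers that have widths in $\{C,C+1\}$ and total gain at most $K'$.
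\end{lemma}

\begin{proof}
Let $U_0=\{0\}$, and let $U_{t+1}$ be the smallest subspace of $\R^k$ that contains $\one$ and $QU_t$ and is closed under products. By induction these spaces increase, so they are constant from $t=k$ on. By the minimality of $U$, their limit is $\R^k$.

For $0<t<k+h$ choose a positive \emph{tag} $a^{(t)}\in U_t$ such that $(Qa^{(t)})_i=(Qa^{(t)})_{i'}$ only if $(Qa)_i=(Qa)_{i'}$ for all $a\in U_t$. This only requires avoiding finitely many proper subspaces of $U_t$. Put $a^{(0)}=a^{(k+h)}=0$. Then $a^{(t+1)}$ is constant on the level sets of $Qa^{(t)}$, and $Qa^{(t)}$ has distinct entries for $k\le t<k+h$.

Regard $X\mapsto F(Q^kX)$ as $k+h$ cellwise layers, the first $k$ having $\phi_i=\mathrm{id}$, and let $Z_t$ be the state after $t$ of them. We build a GCN whose state after $t$ layers is $Z_t+\Gamma a^{(t)}\one^T$, for a large number $\Gamma$.

Consider layer $t+1$, and let $\zeta_q$ be the distinct entries of $Qa^{(t)}$. All cells with the entry $\zeta_q$ use the same map, call it $\phi_q$, and have the same next tag value, call it $a_q$. Such a cell receives the row $\xi=z+\Gamma\zeta_q\one^T$, where $z$ is its row of $QZ_t$ and is bounded independently of $\Gamma$. Fix continuous piecewise linear functions $\psi$ and $\chi_q$ on $\R$, with finitely many pieces, as follows. Near each $\zeta_q$ we have $\psi(x)=x-\zeta_q$. The function $\chi_q$ is $1$ near $\zeta_q$ and $0$ near the other entries. Consider the map
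\[
\xi\mapsto\sum_q\mathrm{ReLU}\Big(\phi_q\big(\Gamma\psi(\xi/\Gamma)\big)+\big[(1+a_q)\,\Gamma\chi_q(\xi_1/\Gamma)-\Gamma\big]\one^T\Big).
\]
Its cost is bounded in terms of $K$ and the tags, independently of $\Gamma$. For large $\Gamma$ we have $\Gamma\psi(\xi/\Gamma)=z$, and the terms with the wrong $q$ equal $\mathrm{ReLU}(\phi_q(z)-\Gamma\one^T)=0$. The remaining term is $\phi_q(z)+\Gamma a_q\one^T$. Here we use $a_q>0$, or $F(Q^kX)\ge0$ at the last layer. All states are nonnegative, so the first and last ReLU in the definition of $\MLP_l$ change nothing.
\end{proof}

Let $\mathcal R$ be the range of $Q$ and $r$ its dimension. The matrix $Q$ is invertible on $\mathcal R$. A \emph{shear} is a map $x\mapsto x+g(\ell(x))v$ of $\mathcal R$, where $v\in\mathcal R$, $\ell$ is a linear functional and $g:\R\to\R$. Its \emph{size} is at most $K$ if $\|v\|$, $\|\ell\|$ and the cost of $g$ are at most $K$. A shear is not local, but one spare channel suffices to compute it.

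\begin{lemma}\label{lem:shear}
For all $n_0$ and $K$ there are $h$ and $K'$ with the following property. Let $F_0$ be a composition of $n_0$ shears of size at most $K$, acting on each column of $X\in\mathcal R^C$. Then $F_0(X)=F(Q^kX)$ for a composition $F$ of $h$ cellwise layers of cost at most $K'$, with widths in $\{C,C+1\}$.
\end{lemma}

\begin{proof}
Fix a walk $i_1,\dots,i_n=i_1$ on the cells, with $Q_{i_{t+1}i_t}>0$, that spends $k$ consecutive steps at every cell. By polynomial interpolation at the nonzero eigenvalues, $Q$ is a linear combination of any $k$ consecutive positive powers of $Q$. Hence the functionals $x\mapsto(Q^tx)_{i_t}$, $1\le t\le n$, span the dual of $\mathcal R$, and the vectors $Q^{n+1-t}e_{i_t}$ span $\mathcal R$. Put $h_0=2n+1$. For a given shear we can therefore write
\[
\ell(x)=\sum_{t=1}^n\alpha_t(Q^tx)_{i_t},\qquad Q^{h_0}v=\sum_{t=1}^n\beta_tQ^{n+1-t}e_{i_t},
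\]
with coefficients bounded in terms of its size.

The spare channel carries one number along the walk. If it holds $qe_{i_t}$, then cell $i_{t+1}$ receives $Q_{i_{t+1}i_t}q$ and recovers $q$, and all other cells write $0$ in this channel. Let $x$ be one column of $X$. In layer $t=1,\dots,n$, the $C$ original columns are only multiplied by $Q$, and cell $i_t$ adds $\alpha_t(Q^tx)_{i_t}$ to the carried number, which starts at $0$. In layer $n$ it also applies $g$, so that the number becomes $q=g(\ell(x))$. The walk is then repeated, and in layer $n+t$ cell $i_t$ adds $\beta_tq$ to its entry of the chosen column. Layer $h_0$ drops the spare channel. The chosen column is now $Q^{h_0}(x+qv)$, and the other columns have been multiplied by $Q^{h_0}$.

The conjugate of a shear by a power of $Q$ is a shear. So if $F_1$ is a composition of $p$ shears, each acting on one column, then $ph_0$ cellwise layers compute $Q^{ph_0}F_1$. Any power of $Q$ on $\mathcal R$ is itself a composition of $r$ shears, each rescaling one eigencoordinate. We may thus take $p=C(n_0+2r)$ and $F_1=Q^{-ph_0}\circ F_0\circ Q^{-k}$. All sizes and costs are bounded in terms of $n_0$ and $K$.
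\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}(c)]
We realize a generalized baker's map, the classical example for the Kaplan--Yorke formula \cite{farmer}. In this proof $\tau_1\ge\dots\ge\tau_r>0$ are formed from the nonzero eigenvalues of $Q$. We use coordinates $y\in\R^r$ on $\mathcal R$ with respect to corresponding eigenvectors $v_1,\dots,v_r$, where $v_1>0$.

\emph{Step 1: parameters.} Let $I=\{a:\tau_a>1\}$, which contains $1$, and let $I'$ be its complement. By \eqref{eq:ky} there are $p_b\in[0,1]$, $b\in I'$, with $|I|+\sum_bp_b=\cD_U(s)$ and $\sum_bp_b\log(1/\tau_b)\le\sum_{a\in I}\log\tau_a$. Multiply all $p_b$ by a number slightly below $1$. Then $p_b<1$ and
\begin{equation}\label{eq:slack}
|I|+\sum_{b\in I'}p_b>\cD_U(s)-\frac\eta C,\qquad
\sum_{b\in I'}p_b\log\frac1{\tau_b}<\sum_{a\in I}\log\tau_a .
\end{equation}
We carry out the construction with a slightly smaller value of $s$. This keeps $I$ and the second inequality, and ensures $\tau_b<1$ for all $b\in I'$.

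Let $m$ be a large even integer, and let $\pi_a=\log\tau_a/\sum_{a'\in I}\log\tau_{a'}$. For $a\in I$ and $b\in I'$ put
\[
M_{ab}=\big\lceil\tau_b^{-mp_b\pi_a}\big\rceil,\quad
M_b=\prod_{a\in I}M_{ab},\quad
B_{ab}=\prod_{b'\in I',\,b'<b}(2M_{ab'}),\quad
c_{ab}=\prod_{a'\le a}M_{a'b}^{-1}.
\]
As $m\to\infty$ we have $M_b=\Theta(\tau_b^{-mp_b})$ and, by \eqref{eq:slack}, $\prod_b(2M_{ab})=o(\tau_a^m)$.

\emph{Step 2: the folding map.} Define $F_m:\R^r\to\R^r$ as follows. For each $a\in I$, go through $b\in I'$ in decreasing order and apply
\begin{equation}\label{eq:fold}
(y_a,y_b)\mapsto\Big(\Lambda_{B_{ab}}(y_a),\ y_b+\frac{c_{ab}}{2B_{ab}}\big(y_a-\Lambda_{B_{ab}}(y_a)\big)\Big).
\end{equation}
Then replace $y_a$ by $\Lambda_1(y_a)$. Each of these steps is a shear with $g(t)=t-\Lambda_B(t)$ for some $B$. By Lemma~\ref{lem:saw} and $c_{ab}\le1\le B_{ab}$, the sizes are bounded independently of $m$. A translation along $v_1$ is a shear with constant $g$, so its size is bounded whatever its length.

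Lemmas~\ref{lem:cell} and~\ref{lem:shear} now give numbers $h_*$ and $K_*\ge1$, independent of $m$, with the following property. The map $F_m$, preceded and followed by any translations along $v_1$ and applied to each column, is computed by $h_*$ GCN layers of total gain at most $K_*$. This holds on any bounded subset of $\mathcal R^C$ on which inputs and outputs are nonnegative.

Put $T_i=\tau_i^m/K_*$, $T=\mathrm{diag}(T_i)$ and $\Psi=F_m\circ T$. For large $m$,
\begin{equation}\label{eq:T}
T_a\ge\prod_{b\in I'}(2M_{ab})\quad(a\in I),\qquad T_b\le\frac1{2M_b}\quad(b\in I').
\end{equation}
Since $0\le\Lambda_B(t)\le t$ for $t\ge0$, the map $\Psi$ sends the box $\mathcal B=[0,1]^I\times[0,2\sum_{a\in I}T_a]^{I'}$ into itself.

\emph{Step 3: a large set that is never lost.} Let $\mathcal K_b\subseteq[0,1]$ be the attractor of the maps $t\mapsto T_bt+n/M_b$, $0\le n<M_b$. By \eqref{eq:T} their images of $[0,1]$ are disjoint, so $\mathcal K_b$ has box dimension $\log M_b/\log(1/T_b)$. This tends to $p_b$ as $m\to\infty$. The box dimension of $\mathcal K=[0,1]^I\times\prod_b\mathcal K_b\subseteq\mathcal B$ therefore tends to $|I|+\sum_bp_b$.

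We claim that $\Psi(\mathcal K)\supseteq\mathcal K$. Given $z\in\mathcal K$, write $z_b=T_by_b+n_b/M_b$ with $y_b\in\mathcal K_b$. Expand $n_b/M_b=\sum_ac_{ab}n_{ab}$ with integer digits $0\le n_{ab}<M_{ab}$, and put
\[
y_a=\frac1{T_a}\Big(z_a+\sum_{b\in I'}2B_{ab}n_{ab}\Big).
\]
Induction on $b$ gives $z_a+\sum_{b'<b}2B_{ab'}n_{ab'}\le B_{ab}$, and in the same way the full sum is at most $\prod_b(2M_{ab})$. So $y_a\in[0,1]$ by \eqref{eq:T}, and $y\in\mathcal K$. The same bounds show that, starting from $Ty$, step \eqref{eq:fold} removes the term $2B_{ab}n_{ab}$ from coordinate $a$ and adds $c_{ab}n_{ab}$ to coordinate $b$. The final step fixes $z_a\in[0,1]$. Hence $\Psi(y)=z$.

\emph{Step 4: the network.} Choose $t_0$ so large that all vectors in $t_0v_1+\mathcal B$ are positive, and let $S_0=(t_0v_1+\mathcal B)^C$. One period of the network starts with $m$ bias-free layers with $H_l=1$ and $W_{l1}=\sqrt s\,K_*^{-1/m}I$. They are linear on positive inputs. As $m$ is even, they send a column $t_0v_1+y$ to $T_1t_0v_1+Ty$. The $h_*$ layers of Step 2 then send it to $t_0v_1+\Psi(y)$. The total gain of the period is at most $s^{m/2}$.

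Replace the $l$th layer of the period by $X\mapsto\rho_l\f_l(X/\rho_{l-1})$, where $\rho_l>0$ and $\rho_0=\rho_{m+h_*}=1$. By homogeneity this is again a ReLU layer, its gain is multiplied by $\rho_l/\rho_{l-1}$, and the period computes the same map. We can choose the $\rho_l$ so that every layer has $s_l\le s^{m/(m+h_*)}<s$.

Repeat the period forever. The network is bounded because $\Psi(\mathcal B)\subseteq\mathcal B$, and $\bar C\le C+h_*/(m+h_*)$. By Step 3, $S_L\supseteq(t_0v_1+\mathcal K)^C$ whenever $L$ is a multiple of $m+h_*$. So $\dim_\infty$ is at least $C$ times the box dimension of $\mathcal K$. By \eqref{eq:slack}, all large even $m$ give the required network.
\end{proof}

\emph{Remark:} Part (c) also holds in the bias-free model of \cite{cai}, with the activation $\sigma(t)=1+\max\{t,0\}$. In the network above, all embeddings lie in finitely many compact sets of positive matrices, so after rescaling all their entries are at least $1$. Begin each MLP with an extra identity matrix. The offsets produced by $\sigma$ can then be absorbed into the biases of the later matrices. Now add $n$ units with zero incoming weights to each hidden layer. They output $1$, so a bias $b$ can be replaced by $n$ weight rows $b/n$. This increases a squared spectral norm by at most $\|b\|^2/n$, and $s_l\le s$ still holds for large $n$.

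\begin{thebibliography}{99}
\bibitem{artstein} S. Artstein-Avidan and B. A. Slomka. Functional covering numbers. arXiv:1704.06753, 2017.
\bibitem{babai} L. Babai, P. Erd\H{o}s and S. M. Selkow. Random graph isomorphism. \emph{SIAM J. Comput.} 9:628--635, 1980.
\bibitem{cai} C. Cai and Y. Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
\bibitem{chen} Z. Chen, Z. Lin, S. Chen, Y. Polyanskiy and P. Rigollet. Residual connections provably mitigate oversmoothing in graph neural networks. arXiv:2501.00762, 2025.
\bibitem{douady} A. Douady and J. Oesterl\'e. Dimension de Hausdorff des attracteurs. \emph{C. R. Acad. Sci. Paris} 290:1135--1138, 1980.
\bibitem{epping} B. Epping, A. Ren\'e, M. Helias and M. T. Schaub. Graph neural networks do not always oversmooth. \emph{NeurIPS}, 2024.
\bibitem{farmer} J. D. Farmer, E. Ott and J. A. Yorke. The dimension of chaotic attractors. \emph{Physica D} 7:153--180, 1983.
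\bibitem{huang} W. Huang, Y. Rong, T. Xu, F. Sun and J. Huang. Tackling over-smoothing for general graph convolutional networks. arXiv:2008.09864, 2020.
\bibitem{hunt} B. R. Hunt. Maximum local Lyapunov dimension bounds the box dimension of chaotic attractors. \emph{Nonlinearity} 9:845--852, 1996.
\bibitem{kaplan} J. L. Kaplan and J. A. Yorke. Chaotic behavior of multidimensional difference equations. In \emph{Lecture Notes in Mathematics} 730, Springer, 1979.
\bibitem{kipf} T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. \emph{ICLR}, 2017.
\bibitem{li} Q. Li, Z. Han and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. \emph{AAAI}, 2018.
\bibitem{morris} C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan and M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. \emph{AAAI}, 2019.
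\bibitem{murari} D. Murari, T. Furuya and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
\bibitem{oono} K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. \emph{ICLR}, 2020.
\bibitem{roth} A. Roth and T. Liebig. Rank collapse causes over-smoothing and over-correlation in graph neural networks. arXiv:2308.16800, 2023.
\bibitem{telgarsky} M. Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.
\bibitem{turan} E. Turan, G. Abel, M. Behmanesh, E. Pierson and M. Ovsjanikov. Beyond ReLU: bifurcation, oversmoothing, and topological priors. arXiv:2602.15634, 2026.
\bibitem{wu} X. Wu, A. Ajorlou, Z. Wu and A. Jadbabaie. Demystifying oversmoothing in attention-based graph neural networks. \emph{NeurIPS}, 2023.
\bibitem{zhang} K. Zhang, P. Deidda, D. Higham and F. Tudisco. Are we measuring oversmoothing in graph neural networks correctly? \emph{ICLR}, 2026. arXiv:2502.04591.
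\end{thebibliography}

\end{document}
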